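\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Hi}{\mathbb{H}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Functional Extremes with Unknown Margins:\\ Regular Variation in $L^2$ and Minimax Rates for\\ Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the extremes of a random function on $[0,1]$ with continuous but unknown margins, after standardization to the Pareto law with index $\alpha$. For $\alpha>2$, convergence of the finite-dimensional tail dependence functions to those of a measurable spectral process implies regular variation in $L^2[0,1]$, with no tightness or path condition. This fails for every $\alpha\le2$. We then find the minimax rate for estimating, from $n$ curves, the angular covariance operator above a smoothed threshold $(n/k)^{1/\alpha}$, over laws whose radial tail is comparable to its Pareto envelope at that threshold. With $d\le\infty$ sites and $m=\min(d,k^{2/\alpha})$ large enough, the rate is $k^{-1/2}m^{\min(\alpha,4-\alpha)/4}$ for $\alpha<4$, $\sqrt{(\log m)/k}$ for $\alpha=4$, and $k^{-1/2}$ for $\alpha>4$. A rank-based estimator attains it. For $d=\infty$, uniform consistency over this class is therefore possible exactly when $\alpha>2$, and the rate $k^{-1/2}$ available with known margins exactly when $\alpha>4$. For $d=\infty$ and $\alpha\in(0,4)\setminus\{2\}$, the lower bound persists, up to a logarithmic factor, when the excesses follow the limiting Pareto model exactly.
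\end{abstract}

\tableofcontents

\section{Introduction}

When a curve records rainfall along a valley or electricity demand over a day, its values at different sites have different distributions, and these are rarely known. Extreme Value Theory deals with this in two steps. Each margin is moved to a Pareto scale, often by means of ranks, and the dependence between large standardized values is then analyzed. This paper determines what the first step costs when the second is a Principal Component Analysis (PCA) and the number of sites is large or infinite.

PCA of the angles of extreme vectors was developed by Cooley and Thibaud \cite{CT} and Drees and Sabourin \cite{DS}; see \cite{CSW} for a recent account. Cl\'emen\c{c}on, Huet and Sabourin \cite{CHS} carried it over to $L^2[0,1]$. They characterized regular variation in that space and showed that the $k$ largest curves estimate the angular covariance operator at rate $k^{-1/2}$. In their work the observed curve is itself regularly varying, so no margin is estimated. For estimated margins, the empirical angular measure is asymptotically normal in dimension two \cite{ES09}, and satisfies concentration bounds that grow polynomially with the dimension \cite{CJLSS}. Consistency of a rank-based angular second-moment matrix is proved in \cite{QZ} for random vectors. The results of \cite{ES21,BCEV} allow many sites, but concern tail dependence functions rather than the angle of the whole curve. Estimation of the tail measure of a process in \cite{dHL} rests on continuous paths and convergence in the supremum norm.

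These works leave two questions. The first is probabilistic. In spaces of continuous or c\`adl\`ag functions, regular variation requires a tightness condition on top of finite-dimensional convergence \cite{HL05,BMM}, and \cite{CHS} asks for concrete conditions ensuring tightness in $L^2$. Which are needed once the margins are standardized? The second is statistical. Ranks say little about the height of the largest value at a site, and in infinite dimension every extreme curve may be the largest at some sites. Can a dimension-free rate survive?

We answer both questions. Let $\alpha$ be the index of the Pareto scale, which the analyst chooses.

$(i)$ In Section~\ref{sec:RV} we show that for $\alpha>2$ no tightness condition is needed. In particular, every standardized measurable process whose finite-dimensional laws are attracted to a stochastically continuous max-stable process is regularly varying in $L^2$. For $\alpha\le2$ this is false.

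$(ii)$ In Section~\ref{sec:PCA} we consider $d\le\infty$ sites and a smoothed threshold that each margin exceeds about $k$ times. Over laws for which the radial constant $\kappa$ of \eqref{eq:kappa} is bounded, and for $d,k$ large enough, the minimax rate for the angular covariance operator at that threshold is
\begin{equation}\label{eq:rate}
r_\alpha(k,d)=\frac1{\sqrt k}\times
\begin{cases}
m^{\alpha/4}, & 0<\alpha\le2,\\
m^{1-\alpha/4}, & 2<\alpha<4,\\
\sqrt{1+\log m}, & \alpha=4,\\
1, & \alpha>4,
\end{cases}
\qquad m=\min(d,k^{2/\alpha}).
\end{equation}
Given a spectral gap, the same rate holds for the first principal component. On the customary scales $\alpha=1$ and $\alpha=2$, uniform consistency for this operator thus requires $k\gg\sqrt d$ and $k\gg d$ respectively. With $\alpha>4$, not knowing the margins costs only a constant factor. For $d=\infty$ and $\alpha\in(0,4)\setminus\{2\}$ we also show that the loss remains, up to a logarithmic factor, when the limit model holds exactly above the threshold.

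Some of our tools are borrowed. Deducing convergence in $L^p$ from finite-dimensional convergence and uniform integrability is classical for probability measures \cite{CK}, and second moments are used to obtain tightness in \cite{CHS}. Our last lower bound uses the moment matching method of \cite{LNS}, as developed for power sums and entropy in \cite{JVHW,WY}. The longer proofs are in the Appendix.

\section{Background and Preliminaries}

Let $\Hi=L^2[0,1]$, with norm $\|\cdot\|$. Write $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, and $y\otimes z$ for the operator $h\mapsto\langle y,h\rangle z$. We put $\beta=2/\alpha$. Constants $c,C>0$ may change from line to line. They depend only on $\alpha$ and on the function $\psi$ fixed in Section~\ref{sec:PCA}.

\subsection{Regular Variation and Weak Convergence in $\Hi$}\label{sec:back}

Measures on $\Hi\setminus\{0\}$ converge in $M_0$ if the integrals of all bounded continuous functions vanishing near $0$ converge \cite{HL06}. It is enough to test Lipschitz functions. A random element $V$ is regularly varying if, for a regularly varying function $b$, the measures $b(t)\PP(V/t\in\cdot)$ have a nonzero limit in $M_0$. In that case $\|V\|$ has a finite moment of some positive order, and the law of $\Theta=V/\|V\|$ given $\|V\|>t$ converges weakly to the law of some $\Theta_\infty$. By \cite[Theorem 4.1]{CHS},
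\[
C_t=\E\big[\Theta\otimes\Theta\,\big|\,\|V\|>t\big]\longrightarrow C_\infty=\E[\Theta_\infty\otimes\Theta_\infty]
\]
in Hilbert--Schmidt norm.

Let $(e_i)$ be an orthonormal basis. Finite measures $\nu_t$ of equal mass converge weakly to $\nu$ if their projections on $e_1,\dots,e_N$ do for every $N$ and
$\lim_N\limsup_t\int\sum_{i>N}\langle w,e_i\rangle^2\,\nu_t(dw)=0$; see \cite[Section 1.8]{VW} and \cite[Theorem 2.1]{CHS}.

\subsection{Marginal Standardization}

Throughout, $X=(X(s))_{s\in[0,1]}$ is a jointly measurable process with continuous marginal distribution functions $F_s$. Set
\[
U(s)=1-F_s(X(s)),\qquad V(s)=U(s)^{-1/\alpha},\qquad K=\sup_{u>0}u^\alpha\,\PP(\|V\|>u).
\]
Each $U(s)$ is uniform, and $K\ge1$. We say that $X$ has \emph{resolution} $d<\infty$ if its paths are constant on each of $d$ consecutive intervals of length $1/d$, called cells. This covers random vectors in $\mathbb R^d$. Resolution $d=\infty$ imposes no restriction.

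\begin{lemma}\label{lem:K}
If $\alpha>2$, then $V\in\Hi$ almost surely and $K\le(1-\beta)^{-\alpha/2}$.
\end{lemma}
\begin{proof}
For an event $E$ of probability $p$, Fubini's theorem gives
$\E[\|V\|^2\1_E]\le\int_0^pv^{-\beta}dv=p^{1-\beta}/(1-\beta)$.
Take first the sure event, and then $E=\{\|V\|>u\}$, for which the left side is at least $u^2p$.
\end{proof}

\subsection{Tools for Lower Bounds}

The first tool is the method of two priors \cite[Chapter 2]{Tsy}.

\begin{lemma}\label{lem:priors}
Let $T$ be a parameter with values in a normed space. Suppose that two priors give the sample marginal laws at total variation distance at most $1/4$. Suppose also that $T\in A_j$ with probability at least $15/16$ under prior $j$, where the sets $A_0,A_1$ are at distance $\Delta$. Then every estimator has maximal risk $\sup\E\|\widetilde T-T\|\ge\Delta/8$.
\end{lemma}
\begin{proof}
Test by choosing the set nearer to $\widetilde T$. The two error probabilities add up to at least $3/4$. An error under prior $j$ forces $T\notin A_j$ or $\|\widetilde T-T\|\ge\Delta/2$. The latter event thus has probability at least $5/16$ under one of the priors.
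\end{proof}

\begin{lemma}\label{lem:moments}
For $\gamma\in(0,1)$ and $L\ge1$, there are two probability measures on $[0,1]$ with the same first $L$ moments whose integrals of $\xi^\gamma$ differ by at least $c_\gamma L^{-2\gamma}$, where $c_\gamma>0$.
\end{lemma}
\begin{proof}
By Bernstein's theorem \cite{Ber}, the uniform distance on $[0,1]$ from $\xi^\gamma$ to the polynomials of degree at most $L$ is of order $L^{-2\gamma}$. By Hahn--Banach, some signed measure of norm one annihilates these polynomials and integrates $\xi^\gamma$ to that distance. Normalize its positive and negative parts.
\end{proof}

\section{Regular Variation of Standardized Processes}\label{sec:RV}

A \emph{spectral process} is a jointly measurable process $Z\ge0$ with $\E Z(s)^\alpha=1$ for all $s$. Consider the following condition.

\medskip\noindent\textbf{(D)} For all $l\ge1$ and $z_1,\dots,z_l>0$, as $t\to\infty$,
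\[
t^\alpha\,\PP\big(V(s_j)>tz_j\text{ for all }j\le l\big)\longrightarrow\E\min_{j\le l}\big(Z(s_j)/z_j\big)^\alpha
\]
in Lebesgue measure with respect to $(s_1,\dots,s_l)\in[0,1]^l$.

\medskip\noindent
Both sides are at most $z_1^{-\alpha}$, so this is also convergence in $L^1$. The condition involves only the finite-dimensional copulas of $X$, and it does not depend on $\alpha$ when $Z^\alpha$ is held fixed. It holds if the normalized pointwise maxima of independent copies of $V$ converge, in finite-dimensional distributions, to a stochastically continuous max-stable process. This follows from de Haan's spectral representation \cite{dH} and inclusion--exclusion.

\begin{theorem}\label{thm:RV}
Let $\alpha>2$ and let $Z$ be a spectral process. Condition (D) holds if and only if
\[
\mu_t=t^\alpha\,\PP(V/t\in\cdot)\longrightarrow\mu_\infty=\int_0^\infty\PP(rZ\in\cdot)\,\alpha r^{-\alpha-1}dr\quad\text{in }M_0 .
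\]
In that case $V$ is regularly varying in $\Hi$, and $C_\infty=\E[\|Z\|^{\alpha-2}Z\otimes Z]/\E\|Z\|^\alpha$.
\end{theorem}

\begin{proof}
By Jensen's inequality $\mu_\infty(\|y\|>1)=\E\|Z\|^\alpha\in(0,1]$, and the last assertion follows from the polar form of $\mu_\infty$. If $g\ge0$ vanishes on $[0,a]$, then for all $t\in[1/a,\infty]$,
\begin{equation}\label{eq:marg}
\int\!\!\int_0^1g(y(s))\,ds\,\mu_t(dy)=\int_0^\infty g(z)\,\alpha z^{-\alpha-1}dz .
\end{equation}
Let $g_1,\dots,g_l\ge0$ be Lipschitz, zero near $0$ and constant near $\infty$. Let $\Phi(y)\in L^1([0,1]^l)$ be the function $\prod_jg_j(y(s_j))$. Condition (D) is equivalent to
\begin{equation}\label{eq:Phi}
\int\Phi\,d\mu_t\longrightarrow\int\Phi\,d\mu_\infty\quad\text{in }L^1([0,1]^l),\text{ for every such }\Phi .
\end{equation}
In one direction, write $g_j(y)=\int\1\{y>z\}g_j'(z)dz$ and use dominated convergence. In the other, approximate the indicators by functions $g_j$ with values in $[0,1]$. By \eqref{eq:marg}, the $L^1$ error is small uniformly in $t$.

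\emph{Sufficiency of (D).} Fix $a\in(0,1)$ and let $\varphi(z)=\min((z-a)_+,1/a)$. Let $\nu_t$ be the image of $\mu_t$ under $y\mapsto w=\varphi\circ y$, weighted by $\|w\|^2$. For $t\in[1/a,\infty]$ these measures live on a bounded set, and have the same finite mass by \eqref{eq:marg}.

Choose a basis $(e_i)$ of bounded functions. Applying \eqref{eq:Phi} to $(\varphi^2,\varphi,\dots,\varphi)$ shows that all joint moments of the coordinates $\langle w,e_i\rangle$ under $\nu_t$ converge. The finite-dimensional projections therefore converge weakly. Applying it to $(\varphi^2,\varphi^2)$ gives $\int\|w\|^2d\nu_t\to\int\|w\|^2d\nu_\infty$. By subtraction,
\[
\int\sum_{i>N}\langle w,e_i\rangle^2d\nu_t\longrightarrow\int\sum_{i>N}\langle w,e_i\rangle^2d\nu_\infty ,
\]
and the limit vanishes as $N\to\infty$. Hence $\nu_t\to\nu_\infty$ weakly.

Let $f$ be $1$-Lipschitz, bounded by $1$ and zero on the ball of radius $\delta$. Since $f(w)/\|w\|^2$ is bounded and continuous, $\int f(\varphi\circ y)\,d\mu_t\to\int f(\varphi\circ y)\,d\mu_\infty$. It remains to remove the truncation. For $y\ge0$ we have $\|\varphi\circ y\|\le\|y\|$ and $\|y-\varphi\circ y\|\le a+\|y\1\{y>1/a\}\|$. Markov's inequality, \eqref{eq:marg} and Lemma~\ref{lem:K} give, for every $\eps>0$ and $t\in[1/a,\infty]$,
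\[
\int|f(y)-f(\varphi\circ y)|\,\mu_t(dy)\le C(a+\eps)\delta^{-\alpha}+\frac{2\alpha}{\alpha-2}\,\frac{a^{\alpha-2}}{\eps^2}.
\]
Let $t\to\infty$, then $a\to0$, then $\eps\to0$.

\emph{Necessity of (D).} We prove \eqref{eq:Phi}, assuming $g_j\le1$. The map $\Phi$ is bounded and continuous, and $\|\Phi(y)\|_{L^1}\le G(y)=\int_0^1g_1(y(s))ds$. Let $\chi:\Hi\to[0,1]$ be continuous and zero near the origin. The finite measures $\chi\mu_t$ converge weakly. By Skorokhod's representation and dominated convergence, $\int\Phi\chi\,d\mu_t\to\int\Phi\chi\,d\mu_\infty$ in $L^1$. By \eqref{eq:marg}, $\int G\,d\mu_t=\int G\,d\mu_\infty<\infty$ for large $t$. Hence $\int G(1-\chi)d\mu_t\to\int G(1-\chi)d\mu_\infty$, and this limit tends to zero as $\chi\uparrow1$ on $\Hi\setminus\{0\}$.
\end{proof}

The restriction on $\alpha$ cannot be relaxed.

\begin{proposition}
There is a process with bounded paths that satisfies (D) with $Z\equiv1$, uniformly in $(s_1,\dots,s_l)$, and such that for every $\alpha\le2$ the element $V$ belongs to $\Hi$ but is not regularly varying.
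\end{proposition}
\begin{proof}
Let $J_i=(2^{-i},2^{-i}(1+1/i)]$ for $i\ge1$, and $J=\bigcup_iJ_i$. Then $|J\cap(0,u)|=o(u)$ as $u\to0$, while $\sum_{i\text{ odd}}\int_{J_i}du/u=\infty$. We can therefore partition $J$ into sets $E_j$, each made of $J_{2j}$ and finitely many intervals of odd index, with $\int_{E_j}du/u\ge e^{2j^2}$.

Let $U_0,\xi$ be independent and uniform. If $U_0\notin J$, put $U(s)=U_0$. If $U_0\in E_j$, put $U(s)=q_j(s+\xi\bmod1)$, where $q_j$ is the quantile function of the uniform law on $E_j$. Let $X=-U$. Each $U(s)$ is uniform, and each path of $U$ is bounded away from zero. The event $\{U_0\in J\}$ contributes $o(t^{-\alpha})$ to the probability in (D), so (D) holds as stated.

If $\alpha\le2$, then on $\{U_0\in E_j\}$ we have $\|V\|^2=|E_j|^{-1}\int_{E_j}u^{-\beta}du\ge e^{2j^2}$. This event has probability at least $4^{-j}/(2j)$. Hence $\|V\|$ has no finite moment of positive order.
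\end{proof}

\section{Principal Component Analysis with Unknown Margins}\label{sec:PCA}

We observe independent copies $X_1,\dots,X_n$ of $X$, and assume that $V\in\Hi$ almost surely. Fix an integer $1\le k\le n$ and put $t=(n/k)^{1/\alpha}$.

\subsection{The Pre-asymptotic Operator and its Rank-based Estimator}\label{sec:upper}

We assume no smoothness of the law of $\|V\|$, and smooth the threshold instead. Fix a nondecreasing $C^2$ function $\psi$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define
\begin{equation}\label{eq:kappa}
\theta=t^\alpha\,\E\psi(\|V\|/t),\qquad\kappa=\frac K\theta,\qquad
\overline C_t=\frac{\E[\psi(\|V\|/t)\,\Theta\otimes\Theta]}{\E\psi(\|V\|/t)} .
\end{equation}
The operator $\overline C_t$ is an average of the $C_u$, $u\in[t,2t]$. It therefore tends to $C_\infty$ under regular variation. The effective number of extreme curves is $\theta k$. The constant $\kappa\ge1$ measures how far the radial tail at level $t$ falls below its Pareto envelope.

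Let $N_i(s)=\#\{j:X_j(s)\ge X_i(s)\}$ be the rank counted from the top, and set
\[
\widehat Y_i=(k/N_i)^{1/\alpha},\qquad\widehat\Theta_i=\frac{\widehat Y_i}{\|\widehat Y_i\|},\qquad
\widehat P=\frac{\sum_i\psi(\|\widehat Y_i\|)\,\delta_{\widehat\Theta_i}}{\sum_i\psi(\|\widehat Y_i\|)},\qquad
\widehat C=\int y\otimes y\,\widehat P(dy),
\]
with $\widehat P=0$ if the denominator vanishes.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\alpha>0$, and let $X$ have resolution $d\le\infty$ and $\kappa<\infty$. With $r_\alpha$ as in \eqref{eq:rate},
\[
\E\|\widehat C-\overline C_t\|_\HS\le C\,\kappa\,r_\alpha(k,d).
\]
\end{theorem}
\begin{proof}[Sketch of proof]
For $\alpha>2$, we expand the estimator around the unobserved curves $V_i/t$ and sum over the observations before integrating over the sites. The first-order terms can then be bounded one site at a time, where the law of the ranks is known. The largest is a $U$-statistic describing the error in the norms, with variance at most $Ck^{-1}\E\min(V(s)^2,m)^2$. This truncated fourth moment explains the change at $\alpha=4$. Appendix~\ref{app:upper} contains the full proof.
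\end{proof}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\overline C_t$. Let $\Pi_p$ and $\widehat\Pi_p$ be the projections on $p$ leading eigenfunctions of $\overline C_t$ and $\widehat C$.

\begin{corollary}[Eigenspaces]\label{cor:eig}
Under the assumptions of Theorem~\ref{thm:upper}, if $\lambda_p>\lambda_{p+1}$, then
$\E\|\widehat\Pi_p-\Pi_p\|_\HS\le C\kappa\,r_\alpha(k,d)/(\lambda_p-\lambda_{p+1})$.
\end{corollary}
\begin{proof}
Expanding in the eigenbasis of $\overline C_t$, as in \cite{VL}, and then using the optimality of $\widehat\Pi_p$, we get
\[
\tfrac12(\lambda_p-\lambda_{p+1})\|\Pi_p-\widehat\Pi_p\|_\HS^2\le\langle\overline C_t,\Pi_p-\widehat\Pi_p\rangle_\HS\le\langle\overline C_t-\widehat C,\Pi_p-\widehat\Pi_p\rangle_\HS .
\]
Apply the Cauchy--Schwarz inequality.
\end{proof}

For $\alpha>2$, the finite-dimensional condition (D) alone allows the whole angular law to be recovered from ranks. The proof is also in Appendix~\ref{app:upper}.

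\begin{corollary}[Consistency]\label{cor:cons}
Let $\alpha>2$ and assume (D). If $k\to\infty$ and $k/n\to0$, then $\kappa=O(1)$ and $\E\|\widehat C-C_\infty\|_\HS\to0$. Moreover $\int\phi\,d\widehat P\to\E\phi(\Theta_\infty)$ in probability for every Lipschitz function $\phi$ on the unit sphere.
\end{corollary}

\subsection{Minimax Lower Bounds}\label{sec:lower}

Let $\mathcal P_d$ be the class of laws of resolution $d$ such that (D) holds for some $Z$, $V$ is regularly varying in $\Hi$, $\kappa\le2^{\alpha+2}$ and $\lambda_1-\lambda_2\ge1/2$. The infima below run over all estimators based on $X_1,\dots,X_n$, whether or not they use ranks.

\begin{theorem}[Minimax rate]\label{thm:minimax}
For every $\alpha>0$ there is $m_0$ such that, for $m_0\le d\le\infty$ and $m_0\le k\le n$, both
\[
\inf_{\widetilde C}\sup_{\mathcal P_d}\E\|\widetilde C-\overline C_t\|_\HS
\qquad\text{and}\qquad
\inf_{\widetilde\Pi}\sup_{\mathcal P_d}\E\|\widetilde\Pi-\Pi_1\|_\HS
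\]
lie between $c\,r_\alpha(k,d)$ and $C\,r_\alpha(k,d)$.
\end{theorem}
\begin{proof}[Sketch of proof]
The upper bounds are Theorem~\ref{thm:upper} and Corollary~\ref{cor:eig}. For the lower bounds, let some extreme curves carry a narrow peak. The standardized height of a peak depends on how often other curves exceed it. We arrange that these are rare constant curves. An undetectable change in their frequency then alters the height of all the peaks at once. See Appendix~\ref{app:lower}.
\end{proof}

This construction departs from the limit model at levels that are seldom observed. One might therefore hope to restore the rate $k^{-1/2}$ by assuming fast convergence to the limit. The next theorem rules this out for $d=\infty$ and $\alpha\in(0,4)\setminus\{2\}$. Let $\mathcal P^*$ be the class of laws in $\mathcal P_\infty$ such that, given $\|V\|>t$, the ratio $\|V\|/t$ is exactly Pareto with index $\alpha$ and independent of $\Theta$. On this class $\overline C_t=C_\infty$.

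\begin{theorem}[Exact Pareto model]\label{thm:exact}
Let $n\ge2\cdot4^\alpha k$ and $R^*=\inf_{\widetilde C}\sup_{\mathcal P^*}\E\|\widetilde C-C_\infty\|_\HS$.
\begin{enumerate}
\item If $\alpha<2$, then $R^*\ge c$ for all $k$.
\item If $2<\alpha<4$, then for $k$ large enough, depending on $\alpha$,
\[
c\,(k\log^2k)^{-(1-2/\alpha)}\le R^*\le C\,k^{-(1-2/\alpha)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Sketch of proof]
In cell $s$, peaks occur at a rate proportional to an unknown number $\xi_s$. Standardization forces their height to be nearly proportional to $\xi_s^{-1/\alpha}$, so their total energy is governed by $\sum_s\xi_s^{1-2/\alpha}$. We choose the margins so that the data hide the heights. With high probability, the likelihood is then a polynomial of low degree in each $\xi_s$, and priors with matching moments cannot be told apart. See Appendix~\ref{app:lower}.
\end{proof}

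\begin{remark}
The laws used for Theorem~\ref{thm:exact} all have the same margins up to the quantile of order $1-1/(16n)$. The lower bounds thus hold even if the margins are known up to that quantile.
\end{remark}

\begin{remark}[Scope]
Changing $\alpha$ changes the operator being estimated, although not Condition (D). We do not quantify the bias $\overline C_t-C_\infty$, and we do not close the logarithmic gap in Theorem~\ref{thm:exact}. That theorem makes no claim for $\alpha=2$. There the power sum is constant, which reflects the fact that, for finite $d$, the matrix $C_\infty$ depends only on bivariate tails \cite{CT}.
\end{remark}

\appendix
\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

Write $r=r_\alpha(k,d)$, $\eta(x)=\min(1,x^{-1/2})$, and
\[
x_i=nU_i,\quad Y_i=V_i/t=(k/x_i)^{1/\alpha},\quad\rho_i=\|Y_i\|,\quad
\eps_i=(x_i/N_i)^{1/\alpha}-1,\quad v_i=\widehat Y_i-Y_i=Y_i\eps_i .
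\]
We drop the index when $i=1$. At each site $s$ there are almost surely no ties, and $x(s)$ is uniform on $(0,n)$. Given $X_1$, the variable $N(s)-1$ is binomial with parameters $n-1$ and $x(s)/n$.

\begin{lemma}\label{lem:bin}
At each site, $\E[|\eps|^q\mid X_1]\le C_q\,\eta(x)^q$ for all $q\ge1$. If $x\ge1$, then
\[
\E\Big[\Big|\eps+\frac{N-\E[N\mid X_1]}{\alpha x}\Big|\;\Big|\;X_1\Big]\le\frac Cx .
\]
\end{lemma}
\begin{proof}
Work conditionally on $X_1$. If $x\le1$, then $|\eps|\le1$. Let $x\ge1$. Then $x\le\E N\le x+1$ and $\E|N-x|^q\le C_qx^{q/2}$. On $\{N\ge x/2\}$, Taylor's formula gives $|\eps|\le C|N-x|/x$ and $|\eps+(N-x)/(\alpha x)|\le C(N-x)^2/x^2$. The complement has probability at most $e^{-x/8}$ by Chernoff's bound, and there $|\eps|\le x^{1/\alpha}$ and $|N-x|\le x$.
\end{proof}

By Minkowski's integral inequality, for $q\ge2$ and any set of sites $S$ determined by $X_1$,
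\begin{equation}\label{eq:v}
\E\big[\|v\1_S\|^q\,\big|\,X_1\big]\le C_q\Big(\int_SY^2\,\eta(x)^2\,ds\Big)^{q/2}.
\end{equation}
Also $n\PP(\rho>z)\le Kkz^{-\alpha}$ for all $z>0$, so that
\begin{equation}\label{eq:rho}
n\E[\rho^q;\rho\ge\tfrac12]\le C_qKk\quad(0\le q<\alpha),\qquad
n\E[\rho^q;\rho<\tfrac12]\le C_qKk\quad(q>\alpha).
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:upper}}

\emph{Step 1: reduction.} Let $f(y)=\psi(\|y\|)\,(y\otimes y/\|y\|^2,\,1)$, with values in the Hilbert space $\HS(\Hi)\oplus\mathbb R$. Write $\sum_if(\widehat Y_i)=(\widehat\Sigma,\widehat w)$ and $n\E f(Y)=(\Sigma,\theta k)$. Then
\[
\theta k\,(\widehat C-\overline C_t)=(\widehat\Sigma-\Sigma)+(\theta k-\widehat w)\,\widehat C,\qquad\|\widehat C\|_\HS\le1 .
\]
By independence, $\E\|\sum_if(Y_i)-n\E f(Y)\|\le\sqrt{2\theta k}\le CKkr$. It therefore suffices to show that
\begin{equation}\label{eq:goal}
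\E\Big\|\sum_i\big(f(\widehat Y_i)-f(Y_i)\big)\Big\|\le CKkr .
\end{equation}
The map $f$ is bounded and $C^2$. With $\bar\rho=\max(1,\|y\|)$, its derivatives satisfy $\|D^jf(y)\|\le C\bar\rho^{-j}$ for $j=1,2$. Treating $\|v\|\le\bar\rho/2$ and $\|v\|>\bar\rho/2$ separately, we obtain
\begin{equation}\label{eq:taylor}
\|f(y+v)-f(y)\|\le C\|v\|/\bar\rho,\qquad\|f(y+v)-f(y)-Df(y)v\|\le C\|v\|^2/\bar\rho^2 .
\end{equation}
When $\|y\|<1/2$, both left sides are also at most $C\1\{\|v\|>1/2\}$.

\medskip\noindent\emph{Step 2: the case $\alpha\le2$.} If $d\ge k^\beta$, then $r=1$ and the theorem is trivial. Otherwise $r=d^{\alpha/4}/\sqrt k\le1$. Since $Y(s)\le\sqrt d\,\rho$, we have $\eta(x)\le r\rho^{\alpha/2}$ at every site. By \eqref{eq:v}, $\E[\|v\|^4\mid X_1]\le Cr^4\rho^{4+2\alpha}$. Hence
\[
n\E\|f(\widehat Y)-f(Y)\|\le Cr\,n\E[\rho^{\alpha/2};\rho\ge\tfrac12]+Cr^4\,n\E[\rho^{4+2\alpha};\rho<\tfrac12],
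\]
and \eqref{eq:rho} gives \eqref{eq:goal}.

\medskip\noindent\emph{Step 3: the Taylor remainder for $\alpha>2$.} From now on $\beta<1$, and $K\le C$ by Lemma~\ref{lem:K}. Put $x_*=km^{-\alpha/2}\in[1,k]$ and $g(x)=\min((k/x)^\beta,d)$. At each site $Y^2/\bar\rho^2\le g(x)$, and $(k/x_*)^\beta=m$. Direct integration gives
\begin{equation}\label{eq:fourth}
\max(k,m^2x_*)\le\int_0^k\min\big((k/x)^\beta,m\big)^2dx\le C(kr)^2 .
\end{equation}
Moreover
\begin{equation}\label{eq:ints}
\int_0^{x_*}g\,\eta\,dx+\int_{x_*}^k\frac{g(x)}x\,dx\le Cm\sqrt{x_*}\le Ckr .
\end{equation}
Indeed, the second integral is at most $m/\beta$. The first is at most $2m\sqrt{x_*}$ if $m=d$. Otherwise $x_*=1$, and it is at most $m/(1-\beta)$.

Split $v=v'+v''$, where $v'=v\1\{x\le k\}$. By \eqref{eq:v} and \eqref{eq:ints},
$n\E[\|v'\|^2/\bar\rho^2]\le C\int_0^kg\eta^2dx\le Ckr$.
By \eqref{eq:v} again, $\E[\|v''\|^q\mid X_1]\le C_q\rho^qk^{-q/2}$. Use this with $q=2$ on $\{\rho\ge1/2\}$ and with $q=\alpha+1$ on $\{\rho<1/2\}$. Markov's inequality and \eqref{eq:rho} then yield
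\begin{equation}\label{eq:rem}
n\E\big[\|v\|^2/\bar\rho^2;\rho\ge\tfrac12\big]+n\PP\big(\rho<\tfrac12,\|v\|>\tfrac12\big)\le Ckr .
\end{equation}
In view of \eqref{eq:taylor}, it remains to bound $\sum_iDf(Y_i)v_i$. Differentiation gives
\begin{equation}\label{eq:Df}
Df(y)v=\frac{\psi(\|y\|)}{\|y\|^2}\,(v\otimes y+y\otimes v,\,0)+A(y)\langle y,v\rangle,\qquad\|A(y)\|\le C\,\frac{\1\{\|y\|>1\}}{\|y\|^2}.
\end{equation}

\medskip\noindent\emph{Step 4: the first term of \eqref{eq:Df}.} The Hilbert--Schmidt norm is the $L^2$ norm of the kernel. Integrating first in the variable carried by $Y_i$, we bound the sum over $i$ of these terms by $2\|S\|$, where $S(s)=\sum_i\1\{\rho_i>1\}|v_i(s)|$.

Let $D_l(s)$ be the value of $|v_i(s)|$ for the observation of rank $l$ at $s$. Thus
$D_l=(k/l)^{1/\alpha}|1-(nU_{(l)}/l)^{-1/\alpha}|$, where $U_{(l)}$ is a uniform order statistic. For fixed $a\in(0,1)$,
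\[
\E\big(nU_{(l)}/l\big)^{-a}=\Big(\frac ln\Big)^a\,\frac{\Gamma(l-a)\,\Gamma(n+1)}{\Gamma(l)\,\Gamma(n+1-a)}=1+O(1/l),
\]
uniformly in $1\le l\le n$. Expanding the square gives $\E D_l(s)^2\le C(k/l)^\beta/l$. The number $M=\#\{i:\rho_i>1\}$ does not depend on $s$, and $\E M\le Kk$. Since $S\le\sum_{l\le k}D_l+(M\sum_{l>k}D_l^2)^{1/2}$,
\[
\E\|S\|\le C\sum_{l\le k}\frac{(k/l)^{\beta/2}}{\sqrt l}+C\Big(k\sum_{l>k}\frac{(k/l)^\beta}l\Big)^{1/2}\le C\sqrt k\le Ckr .
\]

\medskip\noindent\emph{Step 5: the second term of \eqref{eq:Df}.} Its sum over $i$ equals $\int_0^1\sum_iB_i(s)\eps_i(s)\,ds$, where $B_i(s)=A(Y_i)Y_i(s)^2$ is a function of $X_i$ and $\|B_i\|\le C\1\{\rho_i>1\}g(x_i)$. Fix $s$. We show that $\E\|\sum_iB_i\eps_i\|\le Ckr$.

By Lemma~\ref{lem:bin}, the indices with $x_i>k$ contribute at most $Cn\PP(\rho>1)/\sqrt k\le C\sqrt k$. Those with $x_i<x_*$ contribute at most $C\int_0^{x_*}g\eta\,dx$. For the others, replacing $\eps_i$ by its linearization costs at most $C\int_{x_*}^kg(x)dx/x$. By \eqref{eq:ints}, we are left with $-\alpha^{-1}\sum_{i\ne j}h_{ij}$, where
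\[
h_{ij}=\frac{B_i}{x_i}\,\1\{x_*\le x_i\le k\}\Big(\1\{x_j<x_i\}-\frac{x_i}n\Big).
\]
We have $\E[h_{ij}\mid X_i]=0$. Put $h_j=\E[h_{ij}\mid X_j]$. The variables $h_{ij}-h_j$ are centered given either observation, so those attached to distinct unordered pairs are orthogonal. Therefore
\[
\E\Big\|\sum_{i\ne j}(h_{ij}-h_j)\Big\|^2\le2n^2\,\E\|h_{12}\|^2\le C\int_{x_*}^k\frac{g(x)^2}x\,dx\le Cm^2 .
\]
The $h_j$ are independent. Each is the centered version of a variable of norm at most
\[
\frac Cn\,\1\{x_j\le k\}\int_{\max(x_j,x_*)}^k\frac{g(x)}x\,dx\le\frac Cn\,\1\{x_j\le k\}\min\big((k/x_j)^\beta,m\big).
\]
Hence $\E\|(n-1)\sum_jh_j\|^2\le C\int_0^k\min((k/x)^\beta,m)^2dx$. By \eqref{eq:fourth}, both second moments are at most $C(kr)^2$. This proves \eqref{eq:goal}.\qed

\subsection*{Proof of Corollary~\ref{cor:cons}}

By Theorem~\ref{thm:RV}, $\theta\to\int\psi(\|y\|)\,\mu_\infty(dy)>0$ and $\overline C_t\to C_\infty$. Lemma~\ref{lem:K} gives $\kappa=O(1)$, and $r\to0$ because $\alpha>2$. This proves the claims on $\kappa$ and $\widehat C$.

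For Lipschitz $\phi$, the function $f_\phi(y)=\psi(\|y\|)\phi(y/\|y\|)$ is bounded and zero on the unit ball. It satisfies the first bound in \eqref{eq:taylor}, with a constant depending on $\phi$. By \eqref{eq:rho}, \eqref{eq:rem} and Cauchy--Schwarz, $n\E|f_\phi(\widehat Y)-f_\phi(Y)|=O(k\sqrt r)=o(k)$. The variable $k^{-1}\sum_if_\phi(Y_i)$ has variance $O(1/k)$ and mean $\int f_\phi\,d\mu_t\to\int f_\phi\,d\mu_\infty$. Apply this to $\phi$ and to the constant $1$, and take the ratio.\qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

All the laws below have finite resolution $d$. We specify one by a measure $\Lambda$ of mass $n/k$ on vectors $u\in(0,n/k]^d$, viewed as step functions. The vector $u$ is drawn from $(k/n)\Lambda$, and in each cell $X$ is a continuous, strictly decreasing function of $u$. If every margin of $\Lambda$ has the continuous distribution function $G$, then
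\[
Y=V/t=G(u)^{-1/\alpha},\qquad\theta=\int\psi(\|Y\|)\,d\Lambda,\qquad K=\sup_{z>0}z^\alpha\Lambda(\|Y\|>z).
\]
Call a vector \emph{flat} if its coordinates are equal. Flat vectors have as their angle the constant function $e_1\equiv1$, and they contribute at most $1$ to $K$. If all margins of a measure have the same density, bounded by $1$, we \emph{complete} it by adding flat vectors with the complementary density. The result has $G(u)=u$.

\subsection*{Proof of the lower bounds in Theorem~\ref{thm:minimax}}

If $d=\infty$, replace it by $\lceil k^\beta\rceil$, which leaves $m$ unchanged. We shall choose first a large integer $j_0$, then a small $c_1>0$, both depending only on $\alpha$. Let $j_1=\lfloor\log_2m^{\alpha/2}\rfloor$, and take $m_0$ so large that $j_1\ge2j_0$. Let $J=\{j_0,\dots,j_1\}$ if $\alpha>2$, and $J=\{j_1\}$ otherwise. For $j\in J$ put
\[
I_j=(2^{-j-1},2^{-j}],\qquad w_j=\lceil d\,2^{-j\beta}\rceil/d,\qquad a_j=c_1\min(1,2^{-j(1-\beta)}).
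\]
Since $2^{j\beta}\le d$, we have $2^{-j\beta}\le w_j\le2\cdot2^{-j\beta}$. Hence $a_jw_j\le2c_12^{-j}$. Also $\sum_ja_j\le Cc_1$.

\medskip\noindent\emph{The two laws.} Call the first $\lfloor d/2\rfloor$ cells left and the others right. Let $u'$ be uniform on $[6^{-\alpha},5^{-\alpha}]$ and $u''$ uniform on $[4^{-\alpha},3^{-\alpha}]$. All random choices are independent. A vector of \emph{type $j$} equals $u'$ on the left cells and $u''$ on the right cells, except on a uniformly chosen set of $dw_j$ cells, its peak. There it takes a common value, uniform on $I_j$. Give this type mass $a_j$. Give mass $\sum_ja_j(1-w_j)$ to vectors equal to $u''$ on the left and $u'$ on the right.

All margins then have the same density, which is at most $1/2$ for small $c_1$. Let $\Lambda_0$ be the completion. Its flat part has density $g_0\ge1/2$. Put
\[
\sigma=\sum_{j\in J}a_j^22^j,\qquad\eps_j=\frac{a_j2^j}{4\sqrt{k\sigma}}\le\frac14\sqrt{\frac{2^j}k}\le\frac14 .
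\]
Let $\zeta(u)$ be $\eps_j$ times the distance from $u$ to the endpoints of $I_j$ when $u\in I_j$, $j\in J$, and zero elsewhere. Define $\Lambda_1$ by changing the density of the flat part to $g_0+\zeta'$. Its margins have $G(u)=u+\zeta(u)$, which maps each $I_j$ onto itself. In both models let $X=-u$.

The $\chi^2$ divergence for one observation is
\[
\frac kn\int\frac{\zeta'^2}{g_0}\le\frac kn\sum_j\eps_j^22^{-j}=\frac1{16n}.
\]
For the sample it is at most $e^{1/16}-1$, so the total variation distance is below $1/4$. On the other hand, evaluating $\sigma$ in the four ranges of $\alpha$ gives
\[
\Delta=\sum_ja_j\eps_j=\tfrac14\sqrt{\sigma/k}\ge c\,c_1\,r_\alpha(k,d).
\]

\medskip\noindent\emph{Membership in $\mathcal P_d$.} For large $j_0$, the vectors that are not flat satisfy $3\le\|Y\|\le C$ in both models, and their mass is at most $Cc_1$. So $K\le2$ for small $c_1$. Every vector whose first coordinate is at most $2^{-\alpha}$ has $\|Y\|\ge2$, so $\theta\ge2^{-\alpha}$. Far enough in the tail only flat vectors occur, so (D) and regular variation hold with $Z\equiv1$. Finally
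\begin{equation}\label{eq:near}
\|\overline C_t-e_1\otimes e_1\|_\HS\le Cc_1 .
\end{equation}
For small $c_1$ this gives $\lambda_1\ge3/4$. The trace is one, so $\lambda_1-\lambda_2\ge1/2$.

\medskip\noindent\emph{Separation.} Let $e_2\perp e_1$ be the unit vector that is a positive constant on the left cells and a negative constant on the right cells. Then $|e_2|\le\sqrt2$. Put $\gamma_{il}=\langle\overline C_te_i,e_l\rangle$ for $i,l\in\{1,2\}$.

Passing from $\Lambda_0$ to $\Lambda_1$ changes neither $\theta$ nor the contribution of the flat vectors, because $\psi=1$ wherever a change occurs and $\int_{I_j}\zeta'=0$. The only effect on $\overline C_t$ is to lower the height $y$ of each peak from $u^{-1/\alpha}$ to $(u+\zeta(u))^{-1/\alpha}$. For type $j$, the mean decrease of $\log y$ lies between $c\eps_j$ and $C\eps_j$.

Throughout this change $1\le w_jy^2\le2^{1+\beta}$, so $w_jy\le C2^{-j_0/\alpha}$. For $q_{il}=\langle Y,e_i\rangle\langle Y,e_l\rangle/\|Y\|^2$, differentiation gives
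\[
\frac{\partial q_{il}}{\partial\log y}=-2q_{il}\,\frac{w_jy^2}{\|Y\|^2}+O(2^{-j_0/\alpha}).
\]
Off the peak, $Y\in[5,6]$ on the left and $Y\in[3,4]$ on the right. For large $j_0$ we thus have $q_{12}\ge c$, and the derivative of $q_{12}$ is at most $-c$. With superscripts indicating the model,
\begin{equation}\label{eq:sep}
\gamma_{12}^1-\gamma_{12}^0\ge c\Delta,\qquad|\gamma^1_{il}-\gamma^0_{il}|\le C\Delta,
\end{equation}
where the constants do not depend on $c_1$. The two operators are therefore at least $c\Delta$ apart.

Both operators commute with the permutations of the left cells and of the right cells. Hence they leave the span of $e_1,e_2$ invariant. By \eqref{eq:near}, the leading eigenfunction is $e_1\cos\omega+e_2\sin\omega$, where $\omega$ is small and $\tan2\omega=2\gamma_{12}/(\gamma_{11}-\gamma_{22})$. Here $|\gamma_{12}|\le Cc_1$, and the denominator lies in $[1/2,1]$. By \eqref{eq:sep}, the two values of $\tan2\omega$ differ by at least $(c-Cc_1)\Delta$. For small $c_1$, the two projections $\Pi_1$ are thus also at least $c\Delta$ apart. Apply Lemma~\ref{lem:priors} with two point masses.\qed

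\subsection*{Proof of Theorem~\ref{thm:exact}}

The upper bound is Theorem~\ref{thm:upper}. For the lower bounds put $b=4^\alpha$, so that $b^{-\beta}=1/16$ and $2b\le n/k$. We use parameters $\tau,\delta,a\in(0,1/2]$ and $d$, chosen at the end, such that
\begin{equation}\label{eq:param}
\bar e=\frac1d\Big(\frac2{\tau\delta}\Big)^\beta\le\frac12,\qquad 2da\tau+4a\int_\tau^1u^{-\beta}du\le\frac14 .
\end{equation}

\medskip\noindent\emph{A base measure.} Consider the following families. Vectors of the first two carry a label $s\in\{1,\dots,d\}$.
\begin{itemize}
\item[$(A_s)$] Flat vectors with value uniform on $(0,b]$. The mass is $a\tau$.
\item[$(B_s)$] Vectors with coordinate $s$ uniform on $(0,\tau]$, and a common value elsewhere, independent and uniform on $(b,2b]$. The mass is $a\tau$.
\item[$(M)$] For $u\in(\tau,1]$, let $w(u)=\lfloor du^\beta/2\rfloor/d$. By \eqref{eq:param}, $w(u)\in[u^\beta/4,u^\beta/2]$. With intensity $a\,du/w(u)$, take vectors equal to $u$ on $dw(u)$ uniformly chosen cells, with a common value elsewhere, independent and uniform on $(b,2b]$.
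\end{itemize}
Their total mass is at most $1/4$ by \eqref{eq:param}. All margins have the same density. It equals the constant $a+da\tau/b<1$ on $(0,1]$, and is at most $1/4$ beyond. Complete this measure. The added flat vectors have constant density on $(0,1]$.

\medskip\noindent\emph{The measure $\Lambda_\xi$.} For $\xi\in[\delta,1]^d$ put $x_s=\tau\xi_s/(1+\tau\xi_s/b)\in[\tau\delta/2,\tau)$. Modify coordinate $s$ of each vector labeled $s$ as follows.
\begin{itemize}
\item In $(A_s)$, with probability $\xi_s$ replace its value $u$ by $x_su/b$. Otherwise keep it.
\item In $(B_s)$, redraw it uniformly on $(\tau,b]$ with probability $\xi_s(1-\tau/b)$, and uniformly on $(x_s,\tau]$ otherwise.
\end{itemize}
From margin $s$, these operations remove the density $a\1_{(0,\tau]}+(a\tau\xi_s/b)\1_{(0,b]}$. They put back the same density, because
\[
\frac{a\tau\xi_s}{x_s}=\frac{a\tau\,(1-\xi_s(1-\tau/b))}{\tau-x_s}=a+\frac{a\tau\xi_s}b .
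\]
The resulting measure $\Lambda_\xi$ therefore has $G(u)=u$, and $Y=u^{-1/\alpha}$. In cell $s$ we observe $X=-T_s(u)$. Here $T_s$ is continuous, linear on $[0,x_s]$ and on $[x_s,\tau]$, with $T_s(0)=0$, $T_s(x_s)=\tau/2$, and $T_s(u)=u$ for $u\ge\tau$.

\medskip\noindent\emph{Membership in $\mathcal P^*$.} Since $x_s^{-\beta}/d\le\bar e$, the vectors of $(M)$ and the modified vectors of $(B_s)$ satisfy $\|Y\|^2\le1/16+1/2<1$. An altered vector of $(A_s)$ has the form $Y=u^{-1/\alpha}z_s$, where $z_s$ equals $H_s=(b/x_s)^{1/\alpha}$ on cell $s$ and $1$ elsewhere. The parameter $u$ has constant density $a\tau\xi_s/b$ on $(0,b]$, and $\|Y\|<1$ at $u=b$.

Thus, on $\{\|Y\|>1\}$, the measure is carried by finitely many rays, each with radial tail proportional to $z^{-\alpha}$. This is the exact Pareto property. It implies regular variation and, since $d$ is finite, Condition (D). The mass of $\{\|Y\|>1\}$ is
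\[
\theta_*=1-a+\sum_s\frac{a\tau\xi_s}b\,(\|z_s\|^\alpha-1)\in[\tfrac12,\tfrac98],
\]
where we used $1\le\|z_s\|^\alpha\le b$ and $da\tau\le1/8$. The vectors that are not flat have total mass at most $1/4$, and mass at most $1/8$ above the threshold. Hence $K\le2$, $\theta\ge2^{-\alpha-1}$ and $\lambda_1\ge3/4$. The law belongs to $\mathcal P^*$.

\medskip\noindent\emph{The target.} Let $\Psi=1-\langle C_\infty e_1,e_1\rangle$. It suffices to bound from below the risk of estimating $\Psi$. We have
\[
\Psi=\frac1{\theta_*}\sum_s\frac{a\tau\xi_s}b\,\|z_s\|^{\alpha-2}\,\Big(1-\frac1d\Big)\frac{(H_s-1)^2}d .
\]
Now $H_s^\alpha=1+b/(\tau\xi_s)$, $1\le\|z_s\|^2\le1+16\bar e$, $1/d\le\bar e$ and $\theta_*=1-a+O(\bar e)$. Consequently, with an implied constant depending only on $\alpha$,
\begin{equation}\label{eq:Psi}
\Psi=\frac{a\,(\tau/b)^{1-\beta}}{1-a}\,\Big(\frac1d\sum_s\xi_s^{1-\beta}\Big)\big(1+O(\bar e+\tau+\tau^{1/\alpha})\big).
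\end{equation}

\medskip\noindent\emph{Indistinguishability.} Let $\nu_0,\nu_1$ be laws on $[\delta,1]$ with the same first $L$ moments. Under prior $j$, draw the $\xi_s$ independently from $\nu_j$. Generate the sample by first drawing $n$ vectors, with their labels, from the normalized base measure, and then modifying them. The first stage does not involve $\xi$. Call it \emph{good} if no flat vector, labeled or not, has value at most $\tau$, and no label occurs more than $L$ times. It fails to be good with probability at most
\begin{equation}\label{eq:TV}
k\tau+d\,(2ka\tau)^{L+1}.
\end{equation}

Condition on a good first stage. Apart from coordinate $s$ of the vectors labeled $s$, all coordinates exceed $\tau$, so their observed values do not depend on $\xi$. The remaining values $T_s(u)$ are independent, with the following laws.
\begin{itemize}
\item For a vector of $(A_s)$ with flat value $u$, the value is $\tau u/(2b)$ with probability $\xi_s$, and $u$ otherwise.
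\item For a vector of $(B_s)$, it is uniform on $(\tau,b]$ with probability $\xi_s(1-\tau/b)$, and uniform on $(\tau/2,\tau]$ otherwise.
\end{itemize}
Each of these laws is affine in $\xi_s$. The conditional law of the data is thus a polynomial of degree at most $L$ in each $\xi_s$, and its averages under the two priors coincide. So \eqref{eq:TV} bounds the total variation distance between the two marginal laws of the sample.

\medskip\noindent\emph{The case $2<\alpha<4$.} Put $\gamma=1-\beta$, and take
\[
d=k,\qquad\tau=1/(16k),\qquad a=\gamma/20,\qquad L=\lceil\log k\rceil,\qquad\delta=L^{-3}.
\]
Then $\bar e=O(k^{-\gamma}L^{3\beta})$, condition \eqref{eq:param} holds for large $k$, and \eqref{eq:TV} is at most $1/8$. Let $\nu_0,\nu_1$ be the images of the measures of Lemma~\ref{lem:moments} under $\xi\mapsto\delta+(1-\delta)\xi$. This map preserves the matching of moments and changes $\xi^\gamma$ by at most $\delta^\gamma=L^{-3\gamma}$. For large $k$, the two means of $\xi^\gamma$ therefore differ by at least $cL^{-2\gamma}$.

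By Chebyshev's inequality, $d^{-1}\sum_s\xi_s^\gamma$ is within $4/\sqrt k$ of its mean with probability at least $15/16$. This fluctuation and the relative error in \eqref{eq:Psi} are both $o(L^{-2\gamma})$. Lemma~\ref{lem:priors} applies with $\Delta=ck^{-\gamma}L^{-2\gamma}$, which proves assertion 2.

\medskip\noindent\emph{The case $\alpha<2$.} Take $L=1$ and $\delta=1/4$. Let $\nu_0$ be the point mass at $1/2$, and $\nu_1$ the uniform law on $\{1/4,3/4\}$. Since $\beta>1$, the function $\xi^{1-\beta}$ is strictly convex, so its two means differ by a positive constant. Fix $e_0\in(0,1/2]$ so small that, when $\bar e\le e_0$, the factor $1+O(\bar e)$ in \eqref{eq:Psi} moves each mean by less than a quarter of this difference. Put
\[
d=\lceil(8/\tau)^\beta/e_0\rceil,\qquad a=c_2\tau^{\beta-1}.
\]
For $c_2$ small enough, depending only on $\alpha$, condition \eqref{eq:param} holds for all $\tau\le1/2$. Let $\tau\to0$ with $k$ and $n$ fixed. Then \eqref{eq:TV} is at most $k\tau+k^2/d\to0$. The average in \eqref{eq:Psi} converges in probability to its mean, and the prefactor tends to $c_2b^{\beta-1}>0$. Lemma~\ref{lem:priors} applies with a constant $\Delta$ depending only on $\alpha$, which proves assertion 1.\qed

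\end{document}
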